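# Optimal preparation time of graph states under feedback switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time feedback can save when an $n$-qubit graph state is prepared, to a fixed fidelity, by switching among its single-stabilizer dissipators while the graph Hamiltonian is monitored at rate $\kappa$. From the state that violates every stabilizer, open-loop switching needs time $n\log n+O(n)$. The best feedback law needs $n\min\{\log n,w\}+O(n)$, where $we^w=1/\kappa$, so any fixed measurement rate gives linear time. Steepest-descent feedback attains none of this gain when its dwell time tends to zero at fixed $n$. If the initial state suffers independent phase flips of probability $p\le1/2$, we find the optimal time for large $n$ up to a constant factor, uniformly in $p$ and $\kappa$. For fixed $\kappa$ it is linear exactly when $p=O(1/\log^2 n)$.

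## I. INTRODUCTION

Engineered dissipation can prepare entangled states of many qubits, and graph states are a standard example [1]. When only one dissipator can be active at a time, a switching law is needed. Open-loop laws were given in [2]. Grigoletto and Ticozzi [3] closed the loop by monitoring a Lyapunov observable and selecting the generator of steepest descent. They tested this law on a five-qubit graph state, with correct and with faulty initialization.

Exponential convergence was later proved in [4]. For $n$-qubit graph states, the resulting guarantee is at best of order $n\log n$, which is also the open-loop time. Speed-ups from adaptive choices [5] and exact preparation rates [6] are known for protocols with *local* measurements, which indicate where an error lies. Filter-free cooling from a single monitored observable is studied in [7], without optimal times.

In this paper we ask whether feedback changes the way the preparation time scales in the example of [3]. There the record only gives a noisy count of the violated stabilizers, while the controller must decide *which one* to correct. We answer with matching upper and lower bounds over all switching laws. To our knowledge, neither a separation from open loop that grows with $n$ nor a nontrivial lower bound for arbitrary feedback was known for this model.

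Section II describes the model and its classical representation. Section III evaluates the existing strategies, presents a backtracking law, proves its optimality up to $O(n)$, and quantifies the effect of initialization errors. Section IV applies the results to the case study of [3].

## II. PROBLEM DEFINITION

Let $G$ be a graph on $n$ vertices and $U_G$ the product of the controlled-$Z$ gates on its edges. For $x\in\{0,1\}^n$, let $|x\rangle=U_G\bigotimes_j Z^{x_j}|+\rangle$ and $|x|=\sum_jx_j$. The target is the graph state $|\mathbf 0\rangle$. We call qubit $j$ *excited* if $x_j=1$, that is, if the $j$-th stabilizer is violated. Define
$$L_j=U_G\,|+\rangle\langle-|_j\,U_G^\dagger,\qquad \hat N=\sum_jL_j^\dagger L_j,\qquad C=\frac\sigma2\hat N,\qquad \kappa=\frac{\sigma^2}2,$$
with $\sigma>0$. The graph Hamiltonian is $2\hat N-nI$. As in [3], the state and the record obey
$$d\rho_t=\mathcal L_{j(t)}(\rho_t)\,dt+\mathcal G_C(\rho_t)\,dW_t,\qquad dY_t=\sigma\,\mathrm{tr}(\hat N\rho_t)\,dt+dW_t, \tag{1}$$
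where
$$\mathcal L_j=\mathcal D_{L_j}+\mathcal D_C,\qquad \mathcal D_A(\rho)=A\rho A^\dagger-\tfrac12\{A^\dagger A,\rho\},\qquad \mathcal G_C(\rho)=C\rho+\rho C-2\,\mathrm{tr}(C\rho)\rho .$$
We say that qubit $j(t)$ is being *pumped*.

A *switching law* is a piecewise constant process $j(t)$, adapted to $Y$, whose switching times are separated by some positive constant. We also allow idling, with generator $\mathcal D_C$. This only strengthens the lower bounds, since the laws we construct never idle and have dwell time at least $1$. Let $a_j(t)$ be the time spent pumping qubit $j$ during $[0,t]$.

We assume that the initial populations are
$$\langle x|\rho_0|x\rangle=(1-p)^{|x|}p^{\,n-|x|},\qquad 0\le p\le\tfrac12,$$
with arbitrary coherences and with $p$ known to the controller. For $p=0$ every stabilizer is violated. Independent phase flips of probability $p$ on that state give the general populations.

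The figure of merit is the mean fidelity $F(T)=\mathbb E\langle\mathbf 0|\rho_T|\mathbf 0\rangle$. To compute it we use the linear form of (1) [8], under a reference measure $\mathbb Q$ that makes $Y$ a Wiener process. The unnormalized populations satisfy the closed equation
$$dq_t(x)=(A_{j(t)}q_t)(x)\,dt+\sigma|x|\,q_t(x)\,dY_t, \tag{2}$$
where $(A_jq)(x)$ equals $-q(x)$ if $x_j=1$ and $q(x+e_j)$ if $x_j=0$. Moreover, $F(T)=\mathbb E_{\mathbb Q}\,q_T(\mathbf 0)$.

Equation (2) is a classical filter. Under $\mathbb Q$, take independent bits $X_j(0)$, equal to $1$ with probability $1-p$, and independent unit exponential clocks $E_j$, all independent of $Y$. Set
$$X_j(t)=X_j(0)\,\mathbf 1\{a_j(t)<E_j\},\qquad N_t=\sum_jX_j(t),$$
$$\mathcal E_t(f)=\exp\Big(\sigma\int_0^tf\,dY-\kappa\int_0^tf^2\,ds\Big).$$
By the Kallianpur–Striebel representation [9], $\mathbb E_{\mathbb Q}[\mathcal E_t(N)\mathbf 1\{X(t)=x\}\mid Y]$ solves (2). Hence, under $d\mathbb P=\mathcal E_T(N)\,d\mathbb Q$,
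$$dY_t=\sigma N_t\,dt+dB_t,\qquad F(T)=\mathbb P(\Gamma),\qquad \Gamma:=\{N_T=0\}, \tag{3}$$
where $B$ is a Wiener process independent of the bits and clocks.

**Preparation time problem.** *Given $\varepsilon\in(0,1)$, find the infimum $T^*(n,\kappa,p)$ of the times $T$ for which some switching law attains $F(T)\ge1-\varepsilon$.*

Throughout, $\varepsilon$ is fixed, and the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend on $\varepsilon$ only, unless stated otherwise. We define $\Lambda$, $w>0$ and $\lambda$ by
$$\Lambda=\log n,\qquad we^w=1/\kappa,\qquad \lambda=\min\{\Lambda,w\}.$$

## III. CONTROL STRATEGIES

### A. Open-loop and steepest-descent switching

For an open-loop law, (3) and concavity give
$$F(T)=\prod_j\big(1-(1-p)e^{-a_j(T)}\big)\le F_{\rm ol}(T):=\big(1-(1-p)e^{-T/n}\big)^n. \tag{4}$$
Equality holds when each qubit is pumped for time $T/n$. The optimal open-loop time is therefore $n\log n+O(n)$.

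We next recall the closed-loop law of [3].

**Definition 1 (Steepest-descent law).** Given $\tau>0$, on $[k\tau,(k+1)\tau)$ select an index that minimizes $\mathrm{tr}(\hat N\mathcal L_j(\rho_{k\tau}))=-\mathrm{tr}(L_j^\dagger L_j\rho_{k\tau})$.

As $\tau\to0$, this law optimizes the rate of descent at every instant. Its fidelity nevertheless tends to the open-loop value.

**Theorem 1.** *For all $n,\kappa,T$ there is $c=c(n,\kappa,T)$ such that the correctly initialized steepest-descent law satisfies $|F(T)-F_{\rm ol}(T)|\le c\,\tau^{1/4}$.*

*Proof.* Fix $\gamma>0$. Let $\bar q$ solve (2), driven by the same $Y$, with $A_{j(t)}$ replaced by $\bar A=\frac1n\sum_jA_j$ and with initial value $q_0(x)+\gamma$. Then $\bar q(x)$ is positive and depends only on $k=|x|$. Write it as $\bar q^{k}$, with $\bar q^{k}=0$ for $k>n$. Define
$$d_k=\bar q^{k}+\bar q^{k+1},\qquad z=q-\bar q,\qquad \Phi=\sum_x\frac{z(x)^2}{d_{|x|}}.$$

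Direct computation gives $((A_j-\bar A)\bar q)(x)=-(x_j-k/n)\,d_k$. The drift of $\bar q^k$ is $-\frac kn\bar q^k+\frac{n-k}n\bar q^{k+1}$, so the drift of $d_k$ is at least $-d_k+d_{k+1}/n$. The diffusion coefficient of $d_k$ is $\sigma\beta_kd_k$ with $\beta_k\in[k,k+1]$. The Itô correction for $z(x)^2/d_k$ is thus $\sigma^2(k-\beta_k)^2z(x)^2/d_k$.

While $j$ is active, the drift of $z(x)^2/d_k$ is consequently at most
$$\frac{2z(x)(A_jz)(x)}{d_k}-\frac{z(x)^2d_{k+1}}{n\,d_k^2}+(1+\sigma^2)\frac{z(x)^2}{d_k}-2z(x)\Big(x_j-\frac kn\Big).$$
If $x_j=1$, the first two terms are nonpositive. If $x_j=0$, their sum is at most $n\,z(x+e_j)^2/d_{k+1}$. Summing over $x$ and using the symmetry of $\bar q$, the drift of $\Phi$ is at most
$$(n+1+\sigma^2)\Phi-2\mu_j,\qquad \mu_j:=\sum_xq(x)\big(x_j-|x|/n\big).$$

We have $\sum_j\mu_j=0$, and the law maximizes $\mu_j$. Hence the selected $\mu_j$ is nonnegative at each decision time. Since (2) is linear with bounded coefficients, $\mathbb E_{\mathbb Q}\|q_t-q_s\|\le c|t-s|^{1/2}$ on $[0,T]$. The negative part of $\mu_{j(t)}(t)$ therefore has mean at most $c\sqrt\tau$.

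Localization and Gronwall's inequality give $\mathbb E_{\mathbb Q}\Phi_T\le c(\Phi_0+\sqrt\tau)$, with $c$ independent of $\gamma$ and $\Phi_0\le2^n\gamma$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb Q}z_T(\mathbf 0)|^2\le\mathbb E_{\mathbb Q}\Phi_T\cdot\mathbb E_{\mathbb Q}d_0(T)\le(1+2^n\gamma)\,\mathbb E_{\mathbb Q}\Phi_T.$$
Letting $\gamma\to0$, so that $\mathbb E_{\mathbb Q}\bar q_T(\mathbf 0)\to F_{\rm ol}(T)$, concludes the proof. ∎

### B. Backtracking switching control

Pumping the qubits in order makes the record more useful, because the time at which an expected decay fails to appear suggests where the excitation is. The law below pumps blocks of qubits in turn and returns to recent blocks when the record is too high. Correcting unreliable tests by backtracking is an idea from noisy computation and interactive coding [10], [11].

Let $c_0,\theta_0\ge1$ be absolute constants, chosen below, and set
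$$\theta=w+\theta_0,\qquad m=\lceil c_0/(\kappa\theta)\rceil .$$
Since $1/\kappa=we^w$, we have $m\le(1+c_0)e^w$.

**Definition 2 (Sweep).** Take an ordered list of $M$ qubits not yet pumped, and the current value $N^0$ of $N$. Divide the list into $\lfloor M/m\rfloor$ blocks of size $m$ and a remainder. Set $k_0=0$. For each block $b=1,2,\dots$ perform the following step.

1. Pump its qubits one after another, for time $\theta$ each. Let $y_b$ be the time average of $\sigma^{-1}dY_t-(N^0-i(t))\,dt$ over this interval, where $i(t)$ is the position in the list of the pumped qubit.
2. Set $k_b=k_{b-1}+2$ if $y_b>1/2$, and $k_b=(k_{b-1}-1)^+$ otherwise.
3. Pump for unit time each qubit of the blocks $b'$ with $b-k_b<b'\le b$.

Finally, pump each qubit of the remainder for time $\theta$.

The only feedback variables are one integrator and one counter. Define the *debt* of an initially excited qubit, once it has been pumped, as $\lceil(E_j-a_j)^+\rceil$. The debt vanishes exactly when the qubit has decayed.

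**Proposition 1.** *For suitable $c_0,\theta_0$, a sweep always lasts at most $M\theta+M^2/m$. If all listed qubits start excited, its expected duration is at most $M(\theta+2)$, and the expected total debt at its end is at most $1$.*

*Proof.* The first claim is immediate. For the second, let $\xi_b$ be the contribution of $B$ to $y_b$. It is centered Gaussian, with variance $1/(2\kappa m\theta)\le1/(2c_0)$. Let
$$G_b=\sum_{j\in\text{block }b}\lceil(E_j-\theta)^+\rceil .$$
Call step $b$ *good* if $|\xi_b|<1/4$, $G_b=0$ and $\sum_{j\in\text{block }b}E_j\le m\theta/4$. Call it *bad* otherwise.

The variables $\zeta_b=9\cdot\mathbf 1\{b\text{ bad}\}+3G_b$ are i.i.d., because they use fresh clocks and fresh Wiener increments. Put $\nu=me^{-\theta}\le(1+c_0)e^{-\theta_0}$. Then
$$\mathbb P(b\text{ bad})\le8/c_0+\nu+4/\theta_0,\qquad \mathbb EG_b^2\le4\nu+4\nu^2 .$$
Choose first $c_0$ and then $\theta_0$ so large that $\mathbb E\zeta_b\le\mathbb E\zeta_b^2\le1/2$.

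During part 1 of a step, $N_t-(N^0-i(t))$ counts the excited qubits in positions $1,\dots,i(t)$. In a good step, therefore, $y_b>1/2$ if and only if an earlier block contains an excited qubit.

Let $D_b$ be the total debt after step $b$. Let $\alpha_b\ge0$ be the least integer such that all this debt lies in blocks $b'>b-\alpha_b$. Consider
$$\Psi_b=k_b+3(\alpha_b-k_b)^++3D_b .$$
We always have $\alpha_b\le\alpha_{b-1}+1$, and hence $\Psi_b\le\Psi_{b-1}+8+3G_b$. A good step falls into one of three cases.

- If $D_{b-1}=0$, then $D_b=0$ and $\Psi_b=(\Psi_{b-1}-1)^+$.
- If $D_{b-1}>0$ and $\alpha_{b-1}>k_{b-1}$, then $k$ grows by $2$, $(\alpha-k)^+$ drops by at least $1$, and $D$ does not grow.
- If $D_{b-1}>0$ and $\alpha_{b-1}\le k_{b-1}$, then $k$ grows by $2$ and $(\alpha-k)^+$ stays zero. Every indebted qubit is pumped, so $D$ drops by at least $1$.

Thus $\Psi_b\le(\Psi_{b-1}+\zeta_b-1)^+$ in every step. Let $\bar\Psi_b\ge\Psi_b$ solve this recursion with equality, starting from $0$.

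We use Kingman's queueing argument [12]. The sequence $\bar\Psi_b$ is stochastically increasing, so
$$\mathbb E\bar\Psi_b^2\le\mathbb E\bar\Psi_{b+1}^2\le\mathbb E\bar\Psi_b^2-\mathbb E\bar\Psi_b+2 .$$
Hence $\mathbb E\Psi_b\le2$. The time spent in part 3 is at most $m\sum_bk_b$, which has mean at most $2M$. The final debt has mean at most $2/3+\mathbb EG_1\le1$, where the second term accounts for the remainder. ∎

### C. Optimality among all switching laws

**Theorem 2.** *Uniformly in $n\ge1$ and $\kappa>0$,*
$$T^*(n,\kappa,0)=n\min\{\log n,w\}+O(n).$$
*More precisely, for $p=0$ every switching law satisfies*
$$F(T)\,(n\lambda-T)\le3n. \tag{5}$$

Both this theorem and the next use a decomposition of the clocks. Fix a law, a horizon $T>0$ and a level $\ell>0$, and put $\delta=e^{-\ell}$. Give qubit $j$ a threshold $\eta_j$, distributed as a unit exponential conditioned to be below $\ell$. Independently, give it a *label*, consisting of a unit exponential $E_j'$ and one of three types:

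| type | probability | meaning |
|---|---|---|
| regular | $(1-p)(1-\delta)$ | excited, with $E_j=\eta_j$ |
| slow | $(1-p)\delta$ | excited, with $E_j=\ell+E'_j$ |
| empty | $p$ | not excited |

This reproduces the model (3). Slow and empty qubits are called *marked*. Qubit $j$ *rings* when $a_j$ first reaches $\eta_j$. A regular qubit decays when it rings, and a marked one does not. Therefore
$$N_t=N_0-R_t+S_t-K_t, \tag{6}$$
where $R_t$, $S_t$ and $K_t$ count, respectively, the rings, the rings of marked qubits, and the decays of slow qubits up to time $t$.

The ring times and their order are functions of $(\eta,Y)$. List the qubits in ring order, placing last those that do not ring by $T$. Under $\mathbb Q$, the labels in this order are still i.i.d. and independent of $(\eta,Y)$.

*Proof of Theorem 2.* For the upper bound, sweep all $n$ qubits and then pump each for time $2/\varepsilon$. By Proposition 1 and Markov's inequality, with probability at least $1-\varepsilon$ the sweep ends by time $n\theta+4n/\varepsilon$ and leaves debt at most $2/\varepsilon$. Thus $T^*\le n(w+\theta_0+6/\varepsilon)$. If $w>\log n$, use (4) instead.

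For the lower bound, let $p=0$ and $n_\ell=\#\{j:a_j(T)<\ell\}$. We compare $\mathbb P$ with a model whose record carries no information on the labels of these $n_\ell$ qubits. With $g=\sqrt{n\delta/T}$, define an estimate of $S$ by
$$d\hat S=\delta\,dR+g\big(dY-\sigma(n-R+\hat S-K)\,dt\big),\qquad \hat S_0=0 .$$

Consider the filtration generated by $\eta$, the record, and the labels of the qubits that have rung. In it, $\mathcal M=S-\delta R$ is a bounded, purely discontinuous $\mathbb Q$-martingale. The density $\mathcal E_t(N)$ is adapted and continuous, so by Girsanov's theorem $\mathcal M$ is also a $\mathbb P$-martingale. Its quadratic variation satisfies $\mathbb E[\mathcal M]_T\le n\delta$.

The error $e=S-\hat S$ obeys $de=d\mathcal M-g\sigma e\,dt-g\,dB$. Itô's formula and $\mathbb Ee_T^2\ge0$ give
$$\mathbb E\int_0^Te^2dt\le\frac{g^2T+n\delta}{2g\sigma}=\frac{\sqrt{n\delta T}}\sigma .$$
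Let $N'$ be $n-R+\hat S-K$ clipped to $[0,n]$, and let $d\mathbb P'=\mathcal E_T(N')\,d\mathbb Q$. The relative entropy satisfies
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\kappa\,\mathbb E\int_0^T(N-N')^2dt\le\sqrt{\kappa n\delta T}.$$

The density $\mathcal E_T(N')$ depends only on $\eta$, $Y$ and the labels of the qubits with $a_j(T)\ge\ell$. Given these data, under $\mathbb P'$ the other $n_\ell$ qubits are independently slow with probability $\delta$. On $\Gamma$ none of them is slow. Hence
$$\mathbb E'\exp(\delta n_\ell\mathbf 1_\Gamma)\le1+\mathbb E'\big[(1-\delta)^{n_\ell}e^{\delta n_\ell}\big]\le2 .$$
The Donsker–Varadhan inequality $\mathbb Ef\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbb E'e^f$ now yields, for every $\ell>0$,
$$\mathbb E[n_\ell\mathbf 1_\Gamma]\le e^\ell+\sqrt{\kappa nTe^\ell}.$$

On every path, $T\ge\sum_j\min\{a_j(T),\lambda\}=n\lambda-\int_0^\lambda n_\ell\,d\ell$. We may assume $T\le n\lambda$. Since $e^\lambda\le n$ and $\kappa\lambda e^\lambda\le1$,
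$$F(T)(n\lambda-T)\le e^\lambda+2\sqrt{\kappa nTe^\lambda}\le3n .$$
This proves (5), and hence $T^*\ge n\lambda-3n/(1-\varepsilon)$. ∎

*Remark:* For small $\kappa$, $w=\log(1/\kappa)-\log\log(1/\kappa)+o(1)$. If $\kappa=n^{-s}$ with $0<s<1$, the optimal time is thus asymptotically a fraction $s$ of the open-loop time.

### D. On the cost of initialization errors

When $p>0$, a missing decay may come from an empty qubit or from a slow one. The record also locates it only approximately, so the qubits pumped around the same time become suspect too. This produces a cost of order $\sqrt p$.

**Theorem 3.** *There is $n_0(\varepsilon)$ such that, uniformly in $n\ge n_0$, $\kappa>0$ and $0\le p\le1/2$,*
$$T^*(n,\kappa,p)\asymp n(1+\lambda)+n\log n\cdot\min\Big\{1,\;p+\sqrt{p/\kappa}\Big\}.$$

*Proof.* Write $r=p+\sqrt{p/\kappa}$. We first construct a law, and then prove the lower bound in four steps.

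**Upper bound.** By (4), we may assume $r<1$ and $w\le\Lambda/2$. We verify the qubits in batches, in the manner of Dorfman's pooled tests [13]. Set
$$M=\big\lceil\min\{m\Lambda,(p\kappa)^{-1/2}\}\big\rceil,\qquad t_0=1+16\Lambda/\kappa,\qquad u=1+t_0/M .$$
For large $n$ we have $M\le n$.

First pump qubit $1$ for time $3\Lambda$. From then on, a *readout* consists in pumping qubit $1$ for time $t_0$ and rounding the time average of $\sigma^{-1}dY$ to an integer. Its noise reaches $1/2$ in absolute value with probability at most $2e^{-\kappa t_0/4}\le2n^{-4}$.

Split the other qubits into batches of size $M$, the last possibly smaller. For each batch, make a readout to obtain $N^0$, sweep the batch, and make another readout. Then perform *rounds*, each consisting in pumping every qubit of the batch for time $u$ and making a readout. Move to the next batch as soon as the measured drop from $N^0$ equals the batch size, or after $\lceil3\Lambda/u\rceil$ rounds.

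There are $O(n\Lambda)$ readouts. With probability $1-O(1/n)$, all clocks are below $3\Lambda$ and all readouts are exact. On this event the procedure ends in the target, and it coincides with the ideal procedure whose readouts are always exact. It suffices to bound the mean duration of the latter.

A round lasts at most $2Mu=2(M+t_0)$. If a batch has no empty qubit, the number of rounds is at most the debt left by the sweep. By Proposition 1 the batch then takes mean time $O(M\theta+t_0)$. Otherwise, which has probability at most $Mp$, it takes time $O(M\theta+t_0+M\Lambda)$, because $M/m\le\Lambda+1$.

The total mean time is therefore $O\big(n(\theta+t_0/M+pM\Lambda)\big)$. Here
$$pM\le r,\qquad t_0/M\le1+16\theta/c_0+16\Lambda\sqrt{p/\kappa}.$$
Markov's inequality gives the claimed bound.

**Lower bound.** Suppose that $F(T)\ge1-\varepsilon$ and that $n$ is large.

*Step 1: reductions.* On $\Gamma$ we have $\sum_jX_j(0)E_j\le T$, so $T\ge n/4$ by Chebyshev's inequality. There is also an initial string with $n'\ge n/3$ excited qubits for which the conditional success probability is at least $(1-\varepsilon)/2$. Apply (5) to these $n'$ qubits, counting the other pumps as idling. This gives $T\ge n'(\lambda-\log3-6/(1-\varepsilon))$. Together, the two bounds give $T\gtrsim n(1+\lambda)$.

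It remains to prove $T\gtrsim n\Lambda\min\{1,r\}$. This already follows if $r\le1/\Lambda$, or if $\kappa\le n^{-1/20}$, since then $\lambda\gtrsim\Lambda$. In the remaining case $p\ge n^{-1/10}$, which we now assume. Use the decomposition (6) with $\delta=p$, so that $\ell\le\Lambda/10$ and a qubit is regular with probability $(1-p)^2$.

For $v=0,\dots,n$, let $N^v=v-R+S-K$ and $d\mathbb P_v=\mathcal E_T(N^v)\,d\mathbb Q$. The densities of $\mathbb P$ and $\mathbb P_v$ agree on $\{N_0=v\}$, so
$$F(T)\le\sum_{v=0}^n\mathbb P_v(\Gamma). \tag{7}$$
Set
$$h=\lfloor1/p\rfloor,\qquad \Delta=\frac{\Lambda}{1000\kappa},\qquad J=\frac T\Delta+3np,\qquad \Xi=p\max\Big\{\frac n{20},\frac{n^2}{800J}\Big\}.$$
We will show that the inequality
$$\Xi\ge10\,T/\Lambda+2n^{3/4} \tag{8}$$
implies $\mathbb P_v(\Gamma)\le3n^{-2}$ for all $v$, which contradicts (7). Assume (8) and fix $v$.

*Step 2: many qubits ring close to an empty one.* Number the qubits in ring order, with ring times $s_i$. Put $s_i=\infty$ if qubit $i$ does not ring by $T$. Divide this order into consecutive *groups* of size $h$, the last possibly incomplete.

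A *cluster* is the set, if nonempty, of all qubits of one group that ring in one window $[k\Delta,(k+1)\Delta)$. Group and window indices are both monotone in $i$, so there are at most $T/\Delta+n/h+1\le J$ clusters. Let $c_i$ be the rank of $i$ within its cluster, with $c_i=0$ if $s_i=\infty$.

For $i$ in a complete group, let $O_i$ indicate that the whole group is regular. Let $I_i$ indicate that $i$ is empty and the rest of its group is regular. Set both to zero in the incomplete group.

Let $\mathcal F^i$ be generated by $\eta$, the record stopped at $s_i\wedge T$, and the first $i-1$ labels. Both $c_i$ and $\mathcal E_{s_i\wedge T}(N^v)$ are $\mathcal F^i$-measurable. By optional stopping, under $\mathbb P_v$ the labels $i,\dots,n$ keep their law and are independent of $\mathcal F^i$. Consequently
$$\mathbb E_v\big[c_i\big(I_i-p(1-p)^{-2}O_i\big)\,\big|\,\mathcal F^i\big]=0 .$$
The sums of these terms over successive groups are martingale differences, bounded by $4h$. By the Azuma–Hoeffding inequality, except with probability $e^{-\sqrt n/(32h)}$,
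$$\sum_ic_iI_i\ge p\sum_ic_iO_i-n^{3/4}.$$

Complete groups are independently all regular with probability $(1-p)^{2h}\ge1/16$. Hence $\sum_iO_i\ge n/20$, except with probability exponentially small in $n/h$. On $\Gamma$ every regular qubit has rung. A cluster of size $k$ has rank sum $k(k+1)/2$, so Cauchy–Schwarz gives $p\sum_ic_iO_i\ge\Xi$.

Call a cluster *suspect* if it contains exactly one marked qubit and no slow qubit of it has decayed by $T$. If $c_iI_i>0$, the cluster of $i$ is suspect and has at least $c_i$ members. Different such $i$ lie in different clusters.

Call a qubit *neglected* if $a_i(T)\le\Lambda/10$. At most $10T/\Lambda$ qubits are not neglected. By (8), on $\Gamma$ and outside the two exceptional events, suspect clusters contain at least $n^{3/4}$ neglected qubits. These lie in at least $n^{3/4}/h\ge n^{13/20}$ different clusters.

*Step 3: the record cannot clear these qubits.* Let $\mathcal Z$ be generated by $\eta$, the record on $[0,T]$, the number of marked qubits in each cluster, and the identities and clocks of the slow qubits that decay by $T$. Under $\mathbb Q$, the labels of different clusters are independent given $\mathcal Z$.

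Given $\mathcal Z$, the signal $N^v_t$ is known except between the first and last ring of a cluster. There it depends only on the labels of that cluster. These time intervals are disjoint, so $\mathcal E_T(N^v)$ factorizes over clusters. The clusters are thus conditionally independent under $\mathbb P_v$ as well.

In a suspect cluster, let $l_k$ be the value of its factor when $k$ is the marked member. Conditionally on $\mathcal Z$, the events "$k$ is empty" and "$k$ is slow and still excited" have probabilities proportional to
$$p\,l_k\qquad\text{and}\qquad(1-p)\,e^{-\max\{a_k(T),\ell\}}\,l_k . \tag{9}$$
Call the cluster *balanced* if $\max_kl_k\le n^{1/4}\min_kl_k$. Being suspect, being balanced and containing a neglected qubit are all $\mathcal Z$-measurable properties.

Under $\mathbb P_v$, the process $B^v=Y-\sigma\int N^v\,dt$ is Wiener. If $i$ is the actual marked member, then
$$\log(l_k/l_i)=\sigma(B^v_{s_i}-B^v_{s_k})-\kappa|s_i-s_k| .$$
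By the maximal inequality and a union bound, with probability at least $1-2n^{-2}$, the process $B^v$ moves by at most $\sqrt{6\Delta\Lambda}$ within time $\Delta$ after each ring. In that case
$$|\log(l_k/l_i)|\le(\sqrt{0.012}+0.001)\Lambda\le\Lambda/8,$$
so every suspect cluster is balanced.

The weights (9) sum to at most $2ph\max_kl_k\le2\max_kl_k$. For a neglected member, the second weight is at least $\frac12n^{-1/10}\min_kl_k$. A balanced suspect cluster with a neglected member therefore still holds an excitation with conditional probability at least $\frac14n^{-7/20}$.

Let $\mathcal A\in\mathcal Z$ be the event that there are at least $n^{13/20}$ such clusters. Conditional independence gives $\mathbb P_v(\Gamma\cap\mathcal A)\le\exp(-n^{3/10}/4)$. Step 2 and the bound on $B^v$ give $\mathbb P_v(\Gamma\setminus\mathcal A)\le2n^{-2}+o(n^{-2})$. Hence $\mathbb P_v(\Gamma)\le3n^{-2}$, as claimed.

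*Step 4: conclusion.* Inequality (8) must fail. Since $\Xi\ge n^{9/10}/20$, this gives $T/\Lambda\ge\Xi/20$ for large $n$. In terms of $t=T/(n\Lambda)$,
$$t\ge\frac p{400},\qquad t\,(1000\kappa t+3p)\ge\frac p{16000}.$$
The second inequality forces $t\gtrsim1$ or $t\gtrsim\sqrt{p/\kappa}$. Together with the first, it gives $t\gtrsim\min\{1,r\}$. ∎

## IV. APPLICATION TO THE GRAPH-STATE CASE STUDY

The case study of [3] monitors the graph Hamiltonian itself, which corresponds to $\kappa=8$. The following consequence of (4) and Theorem 3 applies to it.

**Corollary 1.** *Fix $\kappa>0$ and let $0\le p_n\le1/2$. As $n\to\infty$, with constants depending on $\kappa$ and $\varepsilon$,*
$$T^*(n,\kappa,p_n)\asymp n+\sqrt{p_n}\;n\log n .$$
*Preparation in linear time is possible if and only if $p_n=O(1/\log^2n)$. The ratio of the optimal open-loop time to $T^*$ tends to infinity if and only if $p_n\to0$.*

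The maximally mixed state and all computational-basis states have uniform populations in the graph basis, so they correspond to $p=1/2$. By Theorem 3, feedback gains at most a constant factor from these states, however strong the measurement is.

Theorems 1 and 2 also cover any known graph-basis initial state, with $n$ replaced by its number of violated stabilizers. Indeed, pumping a satisfied stabilizer amounts to idling, and steepest descent never selects one. In the simulations of [3], which use such a state and $\tau=0.05$, correctly initialized closed-loop and open-loop switching converge at similar speeds. Theorem 1 shows that the closed-loop fidelity tends to the best open-loop one as $\tau\to0$. Theorem 2 shows that a different law, with the same dissipators and the same record, is faster by a factor of order $\log n$ for large $n$.

Theorem 1 takes $\tau\to0$ at fixed $n$. We do not determine how steepest descent scales when $\tau$ is fixed and $n\to\infty$.

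## REFERENCES

[1] B. Kraus, H. P. Büchler, S. Diehl, A. Kantian, A. Micheli, and P. Zoller, "Preparation of entangled states by quantum Markov processes," *Phys. Rev. A*, vol. 78, 042307, 2008.

[2] P. Scaramuzza and F. Ticozzi, "Switching quantum dynamics for fast stabilization," arXiv:1502.07262, 2015.

[3] T. Grigoletto and F. Ticozzi, "Stabilization via feedback switching for quantum stochastic dynamics," arXiv:2012.08712, 2020.

[4] W. Liang, T. Grigoletto, and F. Ticozzi, "Dissipative feedback switching for quantum stabilization," *Automatica*, vol. 165, 111659, 2024.

[5] Y. Herasymenko, I. Gornyi, and Y. Gefen, "Measurement-driven navigation in many-body Hilbert space: Active-decision steering," *PRX Quantum*, vol. 4, 020347, 2023.

[6] T. Dörstel, T. C. Lang, T. Iadecola, J. H. Wilson, and M. Buchhold, "Frustration-free control for quantum-state preparation: An exact first-passage theory," arXiv:2611.13094, 2026.

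[7] L. Franceschetti and F. Ticozzi, "Quantum feedback cooling without state filtering," arXiv:2603.06370, 2026.

[8] A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case*. Springer, 2009.

[9] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*. Springer, 2009.

[10] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, pp. 1001–1018, 1994.

[11] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, pp. 1745–1756, 1996.

[12] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.

[13] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, pp. 436–440, 1943.
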